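# BOUNDING THE COST OF INFORMATION PURSUIT THROUGH PROPER SUBSETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Why does always asking the most informative question identify a label $Y$ in at most $H(Y)+1$ questions on average? We derive this guarantee for Information Pursuit (IP) from one invariant: after $k$ questions, every *proper subset* of the labels still possible has prior probability below $2^{-k}$. The base case is immediate, and the inductive step compares the chosen question with one alternative. The proof covers finite and countably infinite label sets and any rule for breaking ties. It also extends to questions with more than two answers.

## 1 INTRODUCTION

Choosing queries in order of information gain is a standard way to shorten a sequential search. How much does this greedy choice lose? The paper *Quantifying Task Complexity through Generalized Information Measures*, cited below as QTC, uses the IP algorithm of Geman & Jedynak (1996) to approximate the least expected number of queries that solves a task. Its main guarantee, Proposition 3, states that IP uses between $H(Y)$ and $H(Y)+1$ queries on average when every yes/no question about the label is available.

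The lower bound is classical. For the upper bound, QTC relies on the claim that a label which is still unresolved after $k$ queries has probability below $2^{-k}$. That claim is illustrated there for the first two steps, but is not proved in general. The simplest complete proof we know is due to Zhang et al. (2022). It starts from a hypothetical leaf that is too deep and carries two inequalities, together with the sibling subtree of that leaf, up the decision tree until they give a contradiction.

One would prefer to follow the algorithm forward and show that something halves at each step. There are three natural candidates:

- **The whole set of remaining labels.** Its probability need not halve. With three equally likely labels, it can be $2/3$ after one query.
- **A single unresolved label.** The bound $2^{-k}$ is true, but it is too weak as an induction hypothesis because it says nothing about the combined weight of the other labels.
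- **Every proper subset of the remaining labels.** The bound $2^{-k}$ is true, and it passes directly from one step to the next.

In this work we use the third. Section 2 fixes the setting, Section 3 gives the invariant and the guarantee, and Section 4 treats queries with several answers. The bounds on the number of queries are known, and our contribution is the simpler proof. Section 5 describes what it shares with earlier arguments and what it removes.

## 2 IDENTIFYING A LABEL USING INFORMATION PURSUIT

Let $X$ be the input and let $Y=f(X)$ be a discrete label. Write $\mathcal Y$ for the finite or countable set of labels of positive probability. Throughout, $p(S)=P(Y\in S)$ is the *prior* probability of $S\subseteq\mathcal Y$, so $S\subsetneq B$ implies $p(S)<p(B)$. Logarithms are in base 2.

**Queries.** As in QTC, $Q$ consists of all binary functions $q$ of $X$ with $H(q(X)\mid Y)=0$. Each one agrees almost surely with a question "is $Y\in S$?". Conversely, each such question is realized by $q(x)=\mathbf 1\{f(x)\in S\}$.

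**The algorithm.** Given the history of queries and answers, IP selects

$$q_{k+1}\in\arg\max_{q\in Q} I(q(X);Y\mid \text{history after } k \text{ queries}),$$

with ties broken by an arbitrary function of the history. It stops after $L$ queries when this maximum is zero and would remain zero for $T$ further steps, where $T$ is a fixed parameter. Its cost is $\tilde C_Q(X;Y)=\mathbb E[L]$. IP uses at most one query per finite answer string, hence countably many in all. After discarding one null set, we may therefore regard the run as a function of $Y$ and write $L=\ell(Y)$.

**Active sets.** The *active set* $A$ consists of the labels consistent with the answers so far, and the posterior on it is $p(\cdot)/p(A)$. Since $Y$ determines each answer, the information gain of a query is the entropy of its answer. For $S\subseteq A$, the question "is $Y\in S$?" thus has gain $h(p(S)/p(A))$, where $h$ is the binary entropy function. As $h(t)$ is strictly decreasing in $|t-\frac12|$,

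$$\text{IP splits } A \text{ into two parts whose probabilities are as close as possible to } p(A)/2. \tag{1}$$

A best split exists even for infinite $A$, because $S\mapsto p(S)$ is continuous on the compact space $\{0,1\}^A$.

If $|A|\ge2$, asking about a single active label has positive gain. If $|A|=1$, all present and future gains vanish. So, for every $T$, IP stops exactly when one label is active.

## 3 THE ONE-BIT GUARANTEE

The following lemma is the invariant (see Appendix A.1 for its proof).

**Lemma 1.** *If $A$ is active after $k$ queries, then $p(S)<2^{-k}$ for every $S\subsetneq A$.*

In words, a proper subset of the surviving labels cannot outweigh the labels just eliminated, or it would have made a better question. Adding the eliminated labels to it therefore at least doubles its probability, and the result is a proper subset of the previous active set.

The case $S=\{y\}$ gives the upper bound in Proposition 3 of QTC, together with a bound for each label (see Appendix A.2).

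**Proposition 1.** *Let $Y=f(X)$ be discrete, and let $Q$ be the set of all binary functions of $X$ with $H(q(X)\mid Y)=0$. Then $\ell(y)\le\lceil\log(1/p(y))\rceil$ for every $y\in\mathcal Y$, and*

$$H(Y)\le\tilde C_Q(X;Y)\le H(Y)+1. \tag{2}$$

The constant 1 cannot be lowered. Two labels of probabilities $\epsilon$ and $1-\epsilon$ require one query, while their entropy tends to zero with $\epsilon$.

## 4 CASE STUDY: QUERIES WITH SEVERAL ANSWERS

The framework of QTC also allows $b$-valued queries. An answer then eliminates $b-1$ parts of the active set, and adding them back multiplies the probability of a proper subset by at least $b$. This recovers the bound of Li & Fan (2024), here also for countable label sets (see Appendix A.3).

**Proposition 2.** *Let $Y=f(X)$ be discrete, let $b\ge2$ be an integer, and let $Q$ be the set of all $\{1,\dots,b\}$-valued functions of $X$ with $H(q(X)\mid Y)=0$. Then $\ell(y)\le\lceil\log_b(1/p(y))\rceil$ for every $y\in\mathcal Y$, and $\tilde C_Q(X;Y)\le H(Y)/\log b+1$.*

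## 5 CONCLUSION AND RELATED WORK

We have shown that the one-bit guarantee follows from a direct induction once the claim about single labels is strengthened to proper subsets. We close by comparing this with earlier work.

The reduction (1), and the plan of bounding the probability of an unresolved label, are taken from QTC. Its proposition reappears as Proposition 2 of Chattopadhyay et al. (2022). The same greedy rule with restricted families of tests is studied by Garey & Graham (1974) and Chattopadhyay et al. (2024).

The closest work is Proposition 5 of Zhang et al. (2022), which proves $\ell(y)\le\lceil\log(1/p(y))\rceil$ for rule (1). They assume that a leaf at depth $k+1$ has probability at least $2^{-k}$ and fix its sibling subtree, of probability $s$ say. For $n=k,\dots,1$, they show that the sibling of the leaf's ancestor at depth $n$ has probability at least $2^{-n}$, and that the ancestor at depth $n-1$ has probability at least $2^{-(n-1)}+s$. Both the base case and the inductive step move the fixed subtree across a split. The root then has probability greater than one. Li & Fan (2024) extend this scheme to $b$ answers, sorting the children at each node.

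Our proof uses greedy optimality in the same way, since comparing a part $B$ with its subset $S$ amounts to moving $B\setminus S$ across the split. The doubling at each level is also present in their argument. The simplification comes from the induction hypothesis, which we have not seen stated elsewhere. It is one inequality about the current active set, and its base case is just $p(\mathcal Y)=1$. The step examines one split and refers to nothing that happens later. The decision tree, the hypothetical leaf, its sibling subtree, the offset $s$ and the second inequality all drop out.

The underlying fact that a best split cannot be improved by a transfer is familiar in other settings. Versions appear in feedback coding (Naghshvar et al., 2015), fair division (Plaut & Roughgarden, 2018) and Fano coding (Szewczyk, 2026, Lemma 4). Fano's code differs from IP in allowing only cuts of the sorted list of labels, and Krajči et al. (2015) bound its expected length by $H(Y)+1-\min_y p(y)$. Analyses such as Szewczyk's write the excess over the entropy as a sum over the nodes of the tree and estimate $h$ at each node. Lemma 1 needs neither that decomposition nor a numerical estimate of $h$.

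## REFERENCES

QTC. *Quantifying task complexity through generalized information measures.* Manuscript. Proposition 3 and Appendix A.6.

A. Chattopadhyay, S. Slocum, B. D. Haeffele, R. Vidal, and D. Geman. Interpretable by design: Learning predictors by composing interpretable queries. arXiv:2207.00938, 2022.

A. Chattopadhyay, B. D. Haeffele, R. Vidal, and D. Geman. Performance bounds for active binary testing with information maximization. *ICML*, PMLR 235:6346–6371, 2024.

T. M. Cover and J. A. Thomas. *Elements of Information Theory*, 2nd edition. Wiley, 2006.

M. R. Garey and R. L. Graham. Performance bounds on the splitting algorithm for binary testing. *Acta Informatica*, 3:347–355, 1974.

D. Geman and B. Jedynak. An active testing model for tracking roads in satellite images. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 18(1), 1996.

S. Krajči, C.-F. Liu, L. Mikeš, and S. M. Moser. Performance analysis of Fano coding. *IEEE ISIT*, 2015.

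Z. Li and P. Fan. Multi-answer constrained optimal querying: Maximum information gain coding. arXiv:2405.16753, 2024.

M. Naghshvar, T. Javidi, and M. Wigger. Extrinsic Jensen–Shannon divergence: Applications to variable-length coding. *IEEE Transactions on Information Theory*, 61(4), 2015.

B. Plaut and T. Roughgarden. Almost envy-freeness with general valuations. *SODA*, 2018.

K. Szewczyk. A Gallager-type redundancy bound for binary Fano coding. arXiv:2607.04192, 2026.

S. Zhang, J. Sun, and S. Chen. Constrained optimal querying: Huffman coding and beyond. arXiv:2210.04013, 2022.

# A APPENDIX

Each statement is repeated ahead of its proof.

## A.1 PROOF OF LEMMA 1

**Lemma.** *If $A$ is active after $k$ queries, then $p(S)<2^{-k}$ for every $S\subsetneq A$.*

*Proof.* For $k=0$, we have $p(S)<p(\mathcal Y)=1$.

Assume the claim for $A$ at step $k$. Let the next answer keep $B$ and eliminate $C=A\setminus B$, and let $S\subsetneq B$. Then $p(S)\le p(C)$, since otherwise $p(C)<p(S)<p(B)$ would put $p(S)$ closer to the midpoint $p(A)/2$ than $p(B)$ and $p(C)$ are, contrary to (1). As $S\cup C\subsetneq A$,

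$$2p(S)\le p(S\cup C)<2^{-k}. \qquad\square$$

## A.2 PROOF OF PROPOSITION 1

**Proposition.** *Let $Y=f(X)$ be discrete, and let $Q$ be the set of all binary functions of $X$ with $H(q(X)\mid Y)=0$. Then $\ell(y)\le\lceil\log(1/p(y))\rceil$ for every $y\in\mathcal Y$, and $H(Y)\le\tilde C_Q(X;Y)\le H(Y)+1$.*

*Proof.* Let $k=\lceil\log(1/p(y))\rceil$, so that $p(y)\ge2^{-k}$. By Lemma 1, $\{y\}$ cannot be a proper subset of an active set after $k$ queries. Hence $\ell(y)\le k<\log(1/p(y))+1$. Averaging over $y$ gives the upper bound.

The lower bound is the standard source coding argument (Cover & Thomas, 2006, Chapter 5), included for completeness. IP stops only when one label is active, so no label's answer string is a prefix of another's. An infinite sequence of fair coin flips thus begins with at most one of these strings, which gives $\sum_y2^{-\ell(y)}\le1$. Applying $\log t\le(t-1)\log e$ to $t=2^{-\ell(y)}/p(y)$ yields

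$$p(y)\log\frac1{p(y)}\le p(y)\ell(y)+\bigl(2^{-\ell(y)}-p(y)\bigr)\log e.$$

The rightmost terms are absolutely summable, with sum at most zero, and the other terms are nonnegative. Summing over $y$ gives $H(Y)\le\tilde C_Q(X;Y)$, including when $H(Y)=\infty$. $\square$

## A.3 PROOF OF PROPOSITION 2

**Proposition.** *Let $Y=f(X)$ be discrete, let $b\ge2$ be an integer, and let $Q$ be the set of all $\{1,\dots,b\}$-valued functions of $X$ with $H(q(X)\mid Y)=0$. Then $\ell(y)\le\lceil\log_b(1/p(y))\rceil$ for every $y\in\mathcal Y$, and $\tilde C_Q(X;Y)\le H(Y)/\log b+1$.*

*Proof.* As in Section 2, IP partitions the active set $A$ into $b$ possibly empty parts so as to maximize the entropy of the answer, and it stops exactly when $|A|=1$. The maximum exists by compactness of $\{1,\dots,b\}^A$. We show that after $k$ queries every proper subset of the active set has probability below $b^{-k}$. This holds for $k=0$.

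Assume it for $A$ at step $k$. Let the next answer keep $B$ and eliminate the parts $C_1,\dots,C_{b-1}$, and let $S\subsetneq B$. If $p(C_i)<p(S)$ for some $i$, replace $B$ and $C_i$ by $S$ and $(B\cup C_i)\setminus S$. The two new probabilities have the same sum as the old ones and lie strictly between them. By strict concavity of $-t\log t$, the entropy increases, contrary to the choice made by IP. Hence $p(S)\le p(C_i)$ for all $i$, and

$$b\,p(S)\le p(S\cup C_1\cup\dots\cup C_{b-1})<b^{-k},$$

because this union is a proper subset of $A$. This completes the induction.

For $k=\lceil\log_b(1/p(y))\rceil$, the set $\{y\}$ therefore cannot be a proper subset of an active set after $k$ queries, so $\ell(y)\le k$. Averaging over $y$ finishes the proof. $\square$
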